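# Identifying Neural Network Priors from Short Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learner sees many tasks, each consisting of a few examples labelled by a function drawn from an unknown prior. We ask how many examples a task must contain for the prior to be determined. The known general bounds, based on the pseudo-dimension or the number of parameters, grow with the input dimension. We show that, for neural networks and inputs with a positive density, this dependence disappears. For arbitrary priors over ReLU networks with one hidden layer of width $m$, the required number lies between $m+1$ and $2m+2$ in every input dimension. It is $\Theta(m)$ for tanh networks, and $m^2$ up to a logarithmic factor for ReLU networks of any fixed greater depth.

## 1. Introduction

Neural processes (Garnelo et al., 2018) and prior-fitted networks (Müller et al., 2022) are trained on many small data sets, each sampled from a random function. To predict optimally from larger data sets, a learner needs the small ones to determine the law of that function. We find, up to constant or logarithmic factors, how small they may be when the function is a neural network with an arbitrary weight distribution.

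Our first contribution is a bound that does not involve the input dimension $p$. Two examples per task determine a Gaussian process (Bruinsma et al., 2021). One determines a prior over linear functions (Beran and Millar, 1994) and, under a restriction on its support, a prior over halfspaces (Ichimura and Thompson, 1998). For general classes, Yang et al. (2013, 2015) show that the VC dimension suffices for binary labels and the pseudo-dimension for real labels. For analytic classes with $D$ parameters, $2D+1$ examples determine the function itself (Sontag, 2002). To our knowledge, these are the best bounds available for neural networks, and all of them exceed $p$. Aliakbarpour et al. (2024) need far fewer examples, but their tasks share a single linear representation. We allow every task its own representation, and show that the dimension of that representation can take the place of $p$.

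Our second contribution is the dependence on the width. We show that two examples per task are worth a full gradient evaluation, and that $O(m)$ gradient evaluations account for all $mp$ weights of the first layer. We complement these upper bounds by constructing distinct priors that cannot be told apart from shorter tasks.

## 2. The Identifying Length of a Class

App A collects our conventions. Formal statements and their proofs are given in Apps B to E.

**Problem setup:** Let $\mathcal F$ be a class of functions on $\mathcal X=\mathbb R^p$, and let $q$ be an input distribution with a positive density. A *task of length $n$* is generated by drawing $f$ from a prior $\pi$ on $\mathcal F$, drawing $\mathbf x=(x_1,\dots,x_n)\sim q^n$, and revealing $\mathbf x$ together with
$$\mathbf y\sim\mathcal N(P_{\mathbf x}f,\sigma^2\mathbf I),\qquad P_{\mathbf x}f=(f(x_1),\dots,f(x_n)).$$
The noise level $\sigma\ge0$ is known. The distribution of a task determines, and is determined by, the marginals $P_{\mathbf x}\pi$ for almost all $\mathbf x\in\mathcal X^n$ (Prop B.2).

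**Identifying length:** Define $n^*(\mathcal F)$ as the least $n\ge1$ such that, for all priors $\pi$ and $\pi'$ on $\mathcal F$,
$$P_{\mathbf x}\pi=P_{\mathbf x}\pi'\ \text{ for almost all }\mathbf x\in\mathcal X^n\quad\Longrightarrow\quad\pi=\pi'.\tag{1}$$
Define $n^*_{\mathrm c}(\mathcal F)$ in the same way, using only priors with compactly supported parameters. Then $n^*_{\mathrm c}\le n^*$. We prove upper bounds for $n^*$ and lower bounds for $n^*_{\mathrm c}$, so our bounds apply to both.

**Consequences for learning:** When $n\ge n^*$ and $\sigma>0$, the true prior is the only prior on $\mathcal F$ that minimises the population maximum-likelihood objective. On a compact parameter set, it can be estimated consistently as the number of tasks grows, and so can the posterior given a data set of any size (Prop B.3). When $n<n^*_{\mathrm c}$, no estimator is consistent for all priors, because two of them generate identically distributed tasks.

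Some assumption on $q$ is needed. Suppose that $q$ is supported on $d$ points shattered by a binary class. The uniform priors on the labellings of even and of odd parity then agree on all tasks of length $d-1$.

## 3. The Identifying Length of Neural Networks

We consider functions that receive their input through a linear layer of width $m$:
$$f(x)=g(\mathbf Wx+\mathbf b;\eta),\qquad \mathbf W\in\mathbb R^{m\times p},\quad \mathbf b\in\mathbb R^m,\quad \eta\in\mathbb R^R.\tag{2}$$
All of $\mathbf W$, $\mathbf b$ and $\eta$ are redrawn for every task, with any joint distribution. Tab 1 summarises the results.

| Class | $n^*_{\mathrm c}$ is at least | $n^*$ is at most | Proofs |
|---|---|---|---|
| One hidden layer, ReLU | $m+1$ | $2m+2$ | E.2, D.2 |
| One hidden layer, tanh or logistic | $\lceil (m+1)/2\rceil$ | $5m+2$ | E.4, D.7 |
| $L\ge2$ hidden layers, ReLU, real or binary labels | $\lfloor\frac{m-1}2\rfloor\lfloor\frac m3\rfloor$ | $CL^2m^2\log(2Lm)$ | E.5, C.2 |
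| Any analytic $g$ in (2) | n/a | $4m+R+1$ | D.7 |

*Table 1: Identifying lengths for networks of width $m$. Every bound holds for every input dimension $p\ge1$. The constant $C$ is universal.*

**Removing the input dimension:** The Fourier transform of (2) is supported on the row space of $\mathbf W$. The Fourier transform of an $m$-point correlation is therefore carried by $m$-tuples of frequencies in that space, and a linearly independent tuple can come from only one row space. We use $m$ examples in this way to separate the prior according to the row space. What remains is a problem in at most $m$ dimensions. This gives
$$n^*(\mathcal F)\le m+d,\tag{3}$$
where $d$ is the largest pseudo-dimension of $\mathcal F$ on an affine subspace of dimension at most $m$ (Thm C.1). No continuity is required, so (3) also covers classifiers.

**Gradients from pairs of examples:** For one hidden layer, (3) is still quadratic in $m$. To improve it, note that any linear functional of $\nabla f(x_1),\dots,\nabla f(x_r)$ is a sum of only $r$ directional derivatives. By the Cramér–Wold theorem, tasks of length $2r$ thus determine the joint law of $r$ values and $r$ gradients (Lem D.1). A shallow ReLU network can be read off from $m+1$ suitably placed values and gradients, which leads to the bound $2m+2$.

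**Smooth architectures:** For analytic $g$, we reduce the problem to the linear span of the derivatives of $f$ with respect to its parameters (Thm D.4). The first layer contributes up to $m(p+1)$ dimensions to this span. We show that values and gradients at $2m$ points determine every function in that contribution (Lem D.6 and Cor D.7). Each remaining parameter costs one more example.

**Lower bounds:** A task of length $n$ consists of $n(p+1)$ real numbers. For a semi-algebraic class with $D$ free parameters, we prove that identification requires $n(p+1)\ge D$ (Thm E.1). Shallow ReLU networks have $D=m(p+1)+1$, so they need $m+1$ examples. The other lower bounds come from a linear subclass and from a parity construction.

## 4. Conclusion and Future Work

The task length needed to identify a prior over neural networks is bounded independently of the input dimension. We have determined it within a factor of two for shallow ReLU networks, within a constant factor for shallow tanh networks, and within a logarithmic factor for deeper ReLU networks of fixed depth. Our results concern identification and consistency within a known class, and do not bound the number of tasks. Convergence rates, exact constants and the dependence on depth remain open.

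## References

- B. Ådlandsvik. Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.*, 1988.
- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- R. Beran and P. W. Millar. Minimum distance estimation in random coefficient regression models. *Ann. Statist.*, 1994.
- I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.*, 1972.
- W. P. Bruinsma, J. Requeima, A. Y. K. Foong, J. Gordon, and R. E. Turner. The Gaussian neural process. *AABI*, 2021.
- J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*, 2007.
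- M. Garnelo et al. Conditional neural processes. *ICML*, 2018.
- H. Ichimura and T. S. Thompson. Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *J. Econometrics*, 1998.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- S. Milli, L. Schmidt, A. D. Dragan, and M. Hardt. Model reconstruction from model explanations. *ACM Conference on Fairness, Accountability, and Transparency*, 2019.
- S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka, and F. Hutter. Transformers can do Bayesian inference. *ICLR*, 2022.
- T. Oaku. Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *J. Symbolic Comput.*, 2013.
- E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.
- A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. Preprint, 2023.
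- L. Yang, S. Hanneke, and J. Carbonell. A theory of transfer learning with applications to active learning. *Machine Learning*, 2013.
- L. Yang, S. Hanneke, and J. Carbonell. Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. *ALT*, 2015.
- D. Zeilberger. A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.*, 1990.

## Appendix A. Notation and Terminology

**Classes and priors:** A class is a family $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a Borel subset of a Euclidean space and $(\theta,x)\mapsto f_\theta(x)$ is Borel. Call the class *continuous* if this map is continuous. Call it *analytic* if $\Theta$ is open and the map is real analytic.

Let $\mathcal H$ be the Polish space of measurable functions on $\mathcal X$, modulo null sets, with convergence in $q$-probability. For a finite complex measure $\mu$ on $\Theta$, write $\mu^\sharp$ for its image in $\mathcal H$ and $P_{\mathbf x}\mu$ for its image under $\theta\mapsto P_{\mathbf x}f_\theta$. A *prior* is $\mu^\sharp$ for a probability measure $\mu$. Priors are thus compared as laws of functions, and symmetries of the parametrisation do not matter. For a continuous class, we equivalently regard priors as laws on $C(\mathcal X)$ with compact convergence.

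**Networks:** A network of width $m$ has $m$ units in each hidden layer, biases in all layers, and an affine scalar output. With one hidden layer and activation $\varphi$, it has the form $c+\sum_{j=1}^m a_j\varphi(w_j\cdot x+b_j)$. Binary labels are given by $\mathbb 1[f(x)>0]$.

**Jets:** Write $J_xf=(f(x),\nabla f(x))$ and call this the *jet* of $f$ at $x$.

**Pseudo-dimension:** This is the largest $d$ for which there are pairs $(x_i,y_i)_{i=1}^d$ such that $(\mathbb 1[f(x_i)\le y_i])_{i=1}^d$ takes all $2^d$ values as $f$ ranges over the class.

**Standard facts:** We use the following; for the last two, see Kechris (1995).

1. A nonzero analytic function on a connected open set has a null zero set. Hence an analytic matrix attains its maximal rank almost everywhere.
2. If two finite Borel measures on a Polish space have the same image under a Borel map to $\mathbb R^N$, and the map is injective on a Borel set carrying both, then the measures are equal.
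3. A continuous map from a $\sigma$-compact metric space to a Polish space has a Borel right inverse on its image.

## Appendix B. Tasks and Marginals

**Lem B.1:** A finite complex measure $\mu$ on $\Theta$ satisfies $\mu^\sharp=0$ if and only if $P_{\mathbf x}\mu=0$ for every $N$ and almost all $\mathbf x\in\mathcal X^N$.

**Proof.** Replacing $f_\theta$ by $\arctan f_\theta$, assume that the class is uniformly bounded. If the marginals vanish, then so do all mixed moments of the bounded variables $\int_Bf_\theta(x)\,\mathrm dx$, where $B$ ranges over bounded rational boxes. These countably many continuous functionals separate uniformly bounded functions, so they generate the Borel $\sigma$-algebra. Hence $\mu^\sharp=0$.

Conversely, consider the upper limit, as $j\to\infty$, of the averages of $f$ over the balls of radius $1/j$ around $x$. This is a Borel function of $(f,x)$ that equals $f(x)$ almost everywhere. By Fubini's theorem, $P_{\mathbf x}\mu$ is therefore an image of $\mu^\sharp$ for almost all $\mathbf x$. ∎

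In particular, the marginals in (1) are well defined. Let $P^\sigma_{\mathbf x}\pi$ be the convolution of $P_{\mathbf x}\pi$ with $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. The maximum-likelihood objective in (iii) below, and the passage from almost all inputs to all inputs, are as in Bruinsma et al. (2021).

**Prop B.2:** For priors $\pi$ and $\pi'$, the following are equivalent:

(i) they generate the same distribution of tasks of length $n$;

(ii) $P_{\mathbf x}\pi=P_{\mathbf x}\pi'$ for almost all $\mathbf x\in\mathcal X^n$;

(iii) $\mathbb E_{\mathbf x\sim q^n}[\mathrm{KL}(P^\sigma_{\mathbf x}\pi,P^\sigma_{\mathbf x}\pi')]=0$.

For a continuous class, (ii) then holds for all $\mathbf x\in\mathcal X^n$.

**Proof.** Both (i) and (iii) say that $P^\sigma_{\mathbf x}\pi=P^\sigma_{\mathbf x}\pi'$ almost everywhere. This is equivalent to (ii) because the Gaussian characteristic function has no zeros. For a continuous class, $\mathbf x\mapsto P_{\mathbf x}\pi$ is weakly continuous, and a set of full measure is dense. ∎

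**Prop B.3 (Consistency):** Let $\mathcal F$ be continuous with $\Theta$ compact, and let $n\ge n^*_{\mathrm c}(\mathcal F)$. There are estimators $\hat\pi_T$, based on $T$ independent tasks of length $n$, that converge weakly to the true prior almost surely. If $\sigma>0$, then the posteriors given every finite data set converge too.

**Proof.** The set of priors is weakly compact. The map from a prior to its task distribution is continuous and injective, so its inverse is continuous. Fix a metric for weak convergence. From a countable dense set of priors, choose $\hat\pi_T$ to minimise, within $1/T$, the distance between its task distribution and the empirical one. The empirical distribution converges almost surely, hence so does $\hat\pi_T$. The likelihood of a finite data set is a bounded, positive and continuous function of $f$, so the last claim follows from Bayes' rule. ∎

## Appendix C. Removing the Input Dimension

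**Thm C.1:** Suppose that every $f\in\mathcal F$ depends on $x$ only through $\mathbf Wx$, for some $\mathbf W\in\mathbb R^{m\times p}$ that may depend on $f$. Suppose that the restriction of $\mathcal F$ to every affine subspace of dimension at most $m$ has pseudo-dimension at most $d$. Then $n^*(\mathcal F)\le m+d$.

**Proof.** Let $\mu$ be a difference of two probability measures on $\Theta$ with $P_{\mathbf x}\mu=0$ for almost all $\mathbf x\in\mathcal X^{m+d}$. We show that $\mu^\sharp=0$. Applying $\arctan$ preserves the hypotheses, so assume that the class is uniformly bounded.

*Index spaces.* Let $E(f)$ be the linear span of the support of the tempered distribution $\hat f$. If $\mathbf Wv=0$, then $(v\cdot\omega)\hat f=0$. Hence $E(f)$ lies in the row space of $\mathbf W$, and $\dim E(f)\le m$.

Moreover, $f$ agrees almost everywhere with a function of the orthogonal projection onto $E(f)$. To see this, let $v\perp E(f)$ and convolve $f$ with a Schwartz function whose Fourier transform has compact support. The transform of the result has finite order and is supported in $v^\perp$, so a power of $v\cdot\omega$ annihilates it. The convolution is therefore a polynomial along every line in direction $v$. Being bounded, it is constant along these lines. Now let the Schwartz function run through an approximate identity.

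Let $\mu_k$ be the restriction of $\mu$ to $\{\dim E(f_\theta)=k\}$. We prove that $\mu_k^\sharp=0$ by downward induction on $k$. Suppose that this holds for all larger indices. By Lem B.1, $\mu_{\le k}=\mu_0+\dots+\mu_k$ then has vanishing marginals almost everywhere on $\mathcal X^{k+d}$.

*Separating the index spaces.* Call $(\chi_1,\dots,\chi_k)\in C_{\mathrm c}^\infty(\mathbb R^p)^k$ *admissible* if every tuple in the product of the supports is linearly independent. For such a tuple, set
$$w(f)=\prod_{i=1}^k\langle\hat f,\chi_i\rangle.$$
We have $\dim E(f)\ge k$ if and only if $w(f)\neq0$ for some admissible tuple. Countably many tuples suffice for all $f$: take countable dense families of test functions on rational balls. When $k=0$, set $w=1$.

Fix an admissible tuple and a smooth function $h$ on the Grassmannian of $k$-dimensional subspaces. Define the test function
$$\chi_h(\omega_1,\dots,\omega_k)=h(\operatorname{span}(\omega_1,\dots,\omega_k))\prod_{i=1}^k\chi_i(\omega_i).$$
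The function $f^{\otimes k}$ is invariant under translations orthogonal to $E(f)^k$. By the projection-slice theorem, its Fourier transform acts on a test function only through the restriction to $E(f)^k$. The restriction of $\chi_h$ is zero if $\dim E(f)<k$. It is $h(E(f))\prod_i\chi_i$ if $\dim E(f)=k$. Consequently,
$$\int\hat\chi_h(\mathbf x)\prod_{i=1}^kf(x_i)\,\mathrm d\mathbf x=\begin{cases}h(E(f))\,w(f)&\text{if }\dim E(f)=k,\\0&\text{if }\dim E(f)<k.\end{cases}\tag{C.1}$$
These descriptions also show that $f\mapsto E(f)$ is Borel.

For a bounded rational box $B\subseteq\mathcal X^d$ and $\mathbf y\in\mathbb Q^d$, let $\Psi(f)=\int_B\prod_{l=1}^d\mathbb 1[f(z_l)\le y_l]\,\mathrm d\mathbf z$. Multiply (C.1) by $\Psi(f)$ and integrate against $\mu_{\le k}$. The integrand on the left involves only $k+d$ values of $f$, so
$$\int h(E(f_\theta))\,\Psi(f_\theta)\,w(f_\theta)\,\mu_k(\mathrm d\theta)=0.$$
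Disintegrate $w\mu_k=\int\lambda_E\,\kappa(\mathrm dE)$, where $\kappa$ is the image of $|\mu_k|$ under $E$ and $\lambda_E$ is a complex measure carried by $\{E(f_\theta)=E\}$. The function $h$ was arbitrary, and there are countably many $\Psi$. Hence, for $\kappa$-almost all $E$,
$$P_{\mathbf z}\lambda_E=0\quad\text{for almost all }\mathbf z\in\mathcal X^d.\tag{C.2}$$

*A fixed index space.* We now use the missing-pattern argument of Yang et al. (2013, 2015). Fix $E$ satisfying (C.2), let $\Pi$ be the orthogonal projection onto $E$, and let $N>d$. By Fubini's theorem, almost every $\mathbf z\in\mathcal X^N$ has two properties. All its subtuples of length $d$ satisfy (C.2). Also, there is $u\in E^\perp$ such that $f_\theta(z_i)=f_\theta(\Pi z_i+u)$ for all $i$ and $|\lambda_E|$-almost all $\theta$.

Fix such a $\mathbf z$ and any $\mathbf y\in\mathbb R^N$, and put $b_i=\mathbb 1[f_\theta(z_i)\le y_i]$. The pseudo-dimension on $E+u$ is at most $d$, so any $d+1$ of the $b_i$ omit some pattern almost everywhere. Expanding the indicator of that pattern expresses their product as a linear combination of shorter products. By induction, every product of the $b_i$ is a linear combination of products of at most $d$ of them, and thus has integral zero under $\lambda_E$. Therefore $P_{\mathbf z}\lambda_E=0$.

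Integrating over $E$ and applying Lem B.1 gives $w\cdot\mu_k^\sharp=0$. Countably many sets $\{w\ne0\}$ cover $\{\dim E=k\}$, so $\mu_k^\sharp=0$. ∎

**Cor C.2:** ReLU networks with $L$ hidden layers of width $m$ satisfy $n^*\le CL^2m^2\log(2Lm)$, for real and for binary labels.

**Proof.** On an affine subspace of dimension at most $m$, these are networks with at most $m$ inputs, and so with $S=O(Lm^2)$ parameters. Their VC dimension and pseudo-dimension are $O(SL\log S)$ (Bartlett et al., 2019). Apply Thm C.1. ∎

## Appendix D. Identification through Gradients

**Lem D.1 (Gradients from Pairs):** Let $\pi$ and $\pi'$ be laws on $C(\mathcal X)$ whose marginals agree on all of $\mathcal X^{2r+s}$. Suppose that $(\pi+\pi')$-almost every $f$ is differentiable at $x_1,\dots,x_r$. Then, for all $z_1,\dots,z_s$, the vector
$$(J_{x_1}f,\dots,J_{x_r}f,f(z_1),\dots,f(z_s))\tag{D.1}$$
has the same law under $\pi$ and $\pi'$.

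**Proof.** Every linear functional of (D.1) is, for suitable $t_i$, $v_i$ and $c_l$, the almost sure limit as $\varepsilon\to0$ of
$$\sum_{i=1}^r\Big(t_if(x_i)+\frac{f(x_i+\varepsilon v_i)-f(x_i)}\varepsilon\Big)+\sum_{l=1}^sc_lf(z_l).$$
This expression involves $2r+s$ values, so it has the same law under $\pi$ and $\pi'$. The same holds for its limit. Conclude by the Cramér–Wold theorem. ∎

### D.1. Shallow ReLU Networks

Milli et al. (2019) recover ReLU units from jumps of the gradient along a line, which they locate by adaptive queries. We cannot adapt the inputs to the function, so we instead consider the networks with the most kinks.

**Thm D.2:** ReLU networks with one hidden layer of width $m$ satisfy $n^*\le2m+2$.

**Proof.** Each network is an affine function plus $\sum_{j=1}^{k(f)}c_j|\ell_j|$, where $k(f)\le m$, the $c_j$ are nonzero, and the affine functions $\ell_j$ vanish on distinct hyperplanes. These hyperplanes are determined by $f$. The sets $\{k(f)\le k\}$ are $\sigma$-compact, hence Borel.

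Suppose that distinct priors $\pi$ and $\pi'$ have equal marginals on $\mathcal X^{2m+2}$. Replacing them by the normalised positive and negative parts of $\pi-\pi'$, assume that they are mutually singular. Put $\nu=\pi+\pi'$, and let $k$ be the largest value that $k(f)$ takes with positive $\nu$-measure.

A *probe* is a tuple of points $x_i=x+t_iv$ with $t_0<\dots<t_k$, parametrised by $(x,v,t)$. For each $f$, almost every probe has no point on a hyperplane of $f$. If $k(f)=k$, then a nonempty open set of probes has exactly one hyperplane between each pair of consecutive points. Write $\lambda_i$ for the affine function tangent to $f$ at $x_i$. By Fubini's theorem, we can fix a probe whose points avoid the hyperplanes of $\nu$-almost every $f$, and for which
$$G=\{f:\lambda_i\ne\lambda_{i-1}\text{ for }i=1,\dots,k\}$$
has positive $\nu$-measure.

Consider $f\in G$ with $k(f)\le k$ and no probe point on a hyperplane. Each of the $k$ segments of the probe crosses a hyperplane, and the line crosses each hyperplane at most once. Hence each segment crosses exactly one. Order and orient the $\ell_i$ so that $\ell_i(x_{i-1})<0<\ell_i(x_i)$. Then $\Delta_i:=\lambda_i-\lambda_{i-1}=2c_i\ell_i$, and
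$$f(z)=\lambda_0(z)+\sum_{i=1}^k\Delta_i(z)\,\mathbb 1[\Delta_i(z)\Delta_i(x_i)>0].$$
Thus, outside a $\nu$-null set, the $k+1$ jets decide whether $f\in G$ and determine $f$ when it is. They have the same law under $\pi$ and $\pi'$ by Lem D.1. Fact 2 gives $\pi|_G=\pi'|_G$, which contradicts mutual singularity. ∎

### D.2. Analytic Classes

For an analytic class, let $T_\theta$ be the span of the functions $\partial f_\theta/\partial\theta_i$. Call an analytic submanifold $M\subseteq\Theta$ *regular* if $v\mapsto\partial_vf_\theta$ is injective on its tangent space at every $\theta\in M$.

**Lem D.3:** There are countably many regular submanifolds whose images under $\theta\mapsto f_\theta$ cover $\mathcal F$.

**Proof.** We prove this for the image of any connected analytic submanifold $M$, by induction on its dimension. Let $k$ be the maximal rank on $M$ of $v\mapsto\partial_vf_\theta$. If $k=0$, then $f_\theta$ is constant on $M$ and one point suffices. Otherwise, choose $z_1,\dots,z_k$ such that $e(\theta)=(f_\theta(z_i))_{i=1}^k$ has rank $k$ somewhere.

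Wherever $e$ has rank $k$, the kernels of its derivative and of $v\mapsto\partial_vf_\theta$ coincide. Locally, $f_\theta$ is then constant on the fibres of $e$, so a transversal slice is regular and has the same image as a neighbourhood. Countably many such neighbourhoods cover this part of $M$.

In each chart, the remainder of $M$ lies in the zero set of a nonzero analytic function $h$. Every zero has finite order, so it belongs to one of the analytic hypersurfaces $\{\partial^\alpha h=0,\ \nabla\partial^\alpha h\ne0\}$. Apply the induction hypothesis to their components. ∎

**Thm D.4:** Let $\mathcal F$ be analytic. Suppose that, for every $\theta$, some points $x_1,\dots,x_r,z_1,\dots,z_s$ make the linear map (D.1) injective on $T_\theta$. Then $n^*(\mathcal F)\le2r+s+1$.

**Proof.** Let $\pi$ and $\pi'$ have equal marginals on $\mathcal X^{2r+s+1}$. Let $M$ be the disjoint union of the manifolds from Lem D.3. By Fact 3, lift $\pi+\pi'$ to a measure $\nu$ on $M$.

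Write $O(\theta)$ for (D.1) evaluated at $f_\theta$. For each $\theta\in M$, almost every choice of the points makes $O$ an immersion at $\theta$, by Fact 1. By Fubini's theorem, fix the points so that the open set $M'$ on which $O$ is an immersion has full $\nu$-measure. An immersion is locally injective, so the fibres of $O$ in $M'$ are countable.

Let $Z$ be the set of $(\theta,z)\in M'\times\mathcal X$ for which some $\theta'\in M'$ satisfies
$$O(\theta')=O(\theta),\qquad f_{\theta'}(z)=f_\theta(z),\qquad f_{\theta'}\ne f_\theta.$$
This is a projection of a $\sigma$-compact set, so it is Borel. For each $\theta$, its section is a countable union of zero sets of nonzero analytic functions, and is therefore null. Hence some $z_0$ satisfies $(\theta,z_0)\notin Z$ for $\nu$-almost all $\theta$.

Take a $\sigma$-compact set of such $\theta\in M'$ with full $\nu$-measure. Its image in $C(\mathcal X)$ carries $\pi$ and $\pi'$. On that image, (D.1) and $f(z_0)$ together determine $f$. Their joint law is the same under both priors by Lem D.1, so $\pi=\pi'$ by Fact 2. ∎

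It remains to count the jets needed for the first layer. Let $A$ be a space of analytic functions on $\mathbb R^e$ with $\dim A\le m$. Let $V$ be the span of all products of an element of $A$ with an affine function. For a subspace $U\subseteq V$, define $\rho(U)=\max_x\dim J_xU$. By Fact 1, the maximum is attained almost everywhere.

**Lem D.5:** Every subspace $U\subseteq V$ satisfies $\dim U\le m\rho(U)$.

**Proof.** Assume that $U\neq0$. Let $k=\rho(U)$ and let $\phi=(\phi_1,\dots,\phi_N)$ be a basis of $U$. Choose $x_*$ with $\phi_1(x_*)\ne0$ and $\dim J_{x_*}U=k$. Near $x_*$, the derivative of $\psi=\phi/\phi_1$ has constant rank $k-1$.

Let $E$ be an affine subspace through $x_*$, of dimension $k-1$, complementary to the kernel of this derivative. By the constant rank theorem, every value that $\psi$ takes sufficiently near $x_*$ is also taken on $E$. An element of $U$ that vanishes on $E$ therefore vanishes near $x_*$, and hence everywhere. So restriction to $E$ is injective on $U$. The affine functions on $E$ have dimension $k$, so the restriction of $V$ to $E$ has dimension at most $mk$. ∎

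The next proof adapts the stationarity argument for secant varieties (Ådlandsvik, 1988; Taveira Blomenhofer and Casarotti, 2023).

**Lem D.6:** For almost all $x_1,\dots,x_{m+e}$, the only $F\in V$ whose jets vanish at all these points is $F=0$.

**Proof.** Draw independent standard Gaussian points $x_1,x_2,\dots$, and let $U_j$ consist of the $F\in V$ whose jets vanish at the first $j$. By Fact 1, $\dim U_j$ is almost surely constant. So is
$$k_j:=\rho(U_j)=\dim U_j-\dim U_{j+1},$$
and $e+1\ge k_0\ge k_1\ge\cdots$. We claim that
$$k_{j-1}=k_j>0\quad\Longrightarrow\quad j+1\le m.\tag{D.2}$$

For a subspace $U$, define
$$\overline U=\{F\in V:J_xF\in J_xU\text{ for almost all }x\}.$$
This is a subspace containing $U$, and $\rho(\overline U)=\rho(U)$. If $U'\subseteq U$ and $\rho(U')=\rho(U)$, then $\overline{U'}=\overline U$.

Suppose that $k_{j-1}=k_j=k>0$. Then $\overline{U_j}=\overline{U_{j-1}}$ almost surely, so $\overline{U_j}$ is unchanged when $x_j$ is resampled. By symmetry, the same is true of each of $x_1,\dots,x_j$. Resampling them one at a time shows that $\overline{U_j}$ equals an independent copy of itself. It is thus almost surely a fixed subspace $U_*$, with $\rho(U_*)=k$.

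For $0\le i\le j$, we have $U_j\subseteq U_*\cap U_i\subseteq U_*$, so $\rho(U_*\cap U_i)=k$. This subspace is independent of $x_{i+1}$. Imposing $J_{x_{i+1}}F=0$ on it therefore lowers its dimension by exactly $k$. Summing over $i$ gives $\dim U_*\ge(j+1)k$. Lem D.5 gives $\dim U_*\le mk$, which proves (D.2).

By (D.2), the sequence $k_{m-1},k_m,\dots$ decreases strictly until it reaches zero. Since $k_{m-1}\le e+1$, we get $k_{m+e}=0$, which means that $U_{m+e}=0$. ∎

**Cor D.7:** If $g$ in (2) is jointly analytic, then $n^*\le4m+R+1$. In particular, networks with one hidden layer of width $m$ and an analytic activation satisfy $n^*\le5m+2$.

**Proof.** Fix $\theta$, and let $A$ be the span of the $m$ functions $x\mapsto(\partial_ig)(\mathbf Wx+\mathbf b;\eta)$. The derivatives of $f_\theta$ with respect to $\mathbf W$ and $\mathbf b$ lie in the span $V'$ of products of $A$ with affine functions on $\mathbb R^p$.

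Choose orthogonal coordinates $x=(u,z)$ with $u\in\mathbb R^e$ and $e=\min(m,p)$, such that $\mathbf Wx$ depends only on $u$. Every $F\in V'$ has the form
$$F(u,z)=F_0(u)+\sum_lz_lF_l(u),\qquad F_0\in V,\quad F_l\in A.$$
If its jets vanish at $(u_1,0),\dots,(u_{2m},0)$, then the jets of $F_0$ and the values of each $F_l$ vanish at all $u_i$. For almost all choices of the $u_i$, this forces $F_0=0$ by Lem D.6, and $F_l=0$ because $\dim A\le m$. So $2m$ jets are injective on $V'$.

Their kernel in $T_\theta$ has dimension at most $R$, and $R$ suitably chosen values are injective on that kernel. Apply Thm D.4 with $r=2m$ and $s=R$. With one hidden layer, $R=m+1$. ∎

## Appendix E. Lower Bounds

We use the holonomicity of semi-algebraic indicators (Bernstein, 1972; Oaku, 2013) in the following form. If $S\subseteq\mathbb R^N$ is semi-algebraic, then the distributions $z^\alpha\partial^\beta\mathbb 1_S$ with $|\alpha|+|\beta|\le k$ span a space of dimension $O(k^N)$ as $k\to\infty$. The elimination step below follows Zeilberger (1990).

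**Thm E.1:** Let $(\theta,x)\mapsto f_\theta(x)$ be continuous and semi-algebraic on $\mathbb R^D\times\mathcal X$. Suppose that $\theta\mapsto f_\theta$ is injective on a nonempty open set $\Theta_0$. Then $n^*_{\mathrm c}\ge D/(p+1)$.

**Proof.** Suppose that $n(p+1)<D$, and set
$$\Lambda(\theta,\mathbf x,\mathbf y)=\prod_{i=1}^n\mathbb 1[f_\theta(x_i)\le y_i].$$
There are $\binom{k+2D}{2D}$ linearly independent operators $\theta^\alpha\partial_\theta^\beta$ with $|\alpha|+|\beta|\le k$. They map $\Lambda$ into a space of dimension $O(k^{D+n(p+1)})=o(k^{2D})$. Hence $Q\Lambda=0$ for a nonzero differential operator $Q$ in $\theta$ whose coefficients are real polynomials in $\theta$ alone.

Choose a real $\psi\in C^\infty_{\mathrm c}(\Theta_0)$ such that $h=Q^*\psi\ne0$, where $Q^*$ is the formal adjoint. Testing $Q\Lambda=0$ against $\psi(\theta)\chi(\mathbf x,\mathbf y)$ for all test functions $\chi$ gives
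$$\int\Lambda(\theta,\mathbf x,\mathbf y)\,h(\theta)\,\mathrm d\theta=0\quad\text{for almost all }(\mathbf x,\mathbf y).$$
So the signed measure $h\,\mathrm d\theta$ has vanishing marginals for almost all $\mathbf x\in\mathcal X^n$. In particular, its total mass is zero. Its normalised positive and negative parts define compactly supported priors with equal marginals. These priors are distinct by injectivity. ∎

**Cor E.2:** ReLU networks with one hidden layer of width $m$ satisfy $n^*_{\mathrm c}\ge m+1$.

**Proof.** Fix the first coordinate of every $w_j$ to be one, which leaves $D=m(p+1)+1$ parameters. Take a small ball around a network with distinct hyperplanes and nonzero $a_j$. On this ball, the hyperplanes determine $(w_j,b_j)$, the jumps of the gradient determine $a_j$, and one value then determines $c$. Thm E.1 gives $n^*_{\mathrm c}>m$. ∎

For linear classes, the identifying length can be described exactly. The argument is that of the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007).

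**Prop E.3:** Let $\mathcal F=\{\theta\cdot\phi:\theta\in\mathbb R^D\}$, where $\phi\colon\mathcal X\to\mathbb R^D$ is continuous with linearly independent components. Then $n\ge n^*_{\mathrm c}(\mathcal F)$ if and only if no nonzero polynomial vanishes on
$$\Sigma_n=\Big\{\sum_{i=1}^nt_i\phi(x_i):t\in\mathbb R^n,\ \mathbf x\in\mathcal X^n\Big\}.$$

**Proof.** Let $\mu\ne0$ be a compactly supported signed measure with vanishing marginals on $\mathcal X^n$. Some moment of $\mu$ is nonzero. For some $k$, the polynomial $\xi\mapsto\int(\xi\cdot\theta)^k\,\mu(\mathrm d\theta)$ is therefore nonzero, and it vanishes on $\Sigma_n$.

Conversely, let $Q\ne0$ vanish on $\Sigma_n$. Since $\Sigma_n$ is a cone, we may take $Q$ real and homogeneous. For a nonzero real $\psi\in C^\infty_{\mathrm c}(\mathbb R^D)$, the function $h=Q(\partial)\psi$ is nonzero, and its Fourier transform vanishes on $\Sigma_n$. Thus the marginals of $h\,\mathrm d\theta$ vanish on $\mathcal X^n$. Take its normalised positive and negative parts. ∎

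**Cor E.4:** Networks with one hidden layer of $m$ tanh or logistic units satisfy $n^*_{\mathrm c}\ge\lceil(m+1)/2\rceil$.

**Proof.** The two activations define the same class. Let $t$ be the first input coordinate. The class contains the span of $1$ and $\tanh(t-j)$ for $j=1,\dots,m$. These are rational functions of $e^{2t}$, and they are linearly independent because their poles differ. The set $\Sigma_n\subseteq\mathbb R^{m+1}$ thus lies in the image of a rational map in $2n$ variables. If $2n<m+1$, the components of this map are algebraically dependent, and Prop E.3 applies. ∎

**Prop E.5:** ReLU networks with $L\ge2$ hidden layers of width $m$ satisfy $n^*_{\mathrm c}\ge KK'$, where $K=\lfloor(m-1)/2\rfloor$ and $K'=\lfloor m/3\rfloor$. This holds for real and for binary labels.

**Proof.** Assume that $m\ge3$, and let $t$ be the first input coordinate. Let the first layer compute $(t-i)_+$ for $i=0,\dots,2K$. Fix $w\in(0,1)$ and $\beta\in\{0,1\}^K$. An affine combination of these units gives the piecewise linear function that equals $w-1$ at the even knots, equals $w-1+\beta_i$ at the knot $2i-1$, and is constant on either side of $[0,2K]$. Taking its positive part, a single unit in the second layer computes
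$$\sum_{i=1}^K\beta_i\,(w-|t-2i+1|)_+.$$

Let $\delta=1/(2K'+2)$ and $\mathbf B\in\{0,1\}^{K\times K'}$. For each $j\le K'$, use three such units with $\beta$ equal to the $j$th column of $\mathbf B$. Give them $w=(2j-1)\delta,\ 2j\delta,\ (2j+1)\delta$ and output weights $1,-2,1$. The network computes $\sum_{i,j}B_{ij}\tau_{ij}$, where $\tau_{ij}$ is positive when
$$(2j-1)\delta<|t-2i+1|<(2j+1)\delta$$
and zero elsewhere. These $KK'$ sets are disjoint. The output is nonnegative, so further layers can pass it on unchanged.

Draw $\mathbf B$ uniformly from the matrices with an even number of ones, or from those with an odd number. The resulting priors are distinct, also after thresholding at zero. The labels at fewer than $KK'$ inputs depend on fewer than $KK'$ entries of $\mathbf B$, and those entries are independent and uniform under both priors. ∎
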